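# PROGRAMMING UNDER UNCERTAINTY: WHEN IS THE EQUIVALENT CONVEX PROGRAM CONIC?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage linear program with random right-hand side is equivalent to a convex program. We ask for which distributions the latter has an exact conic formulation, whatever the recourse matrix. We allow finitely many exponential cones, power cones and closed convex semialgebraic cones, and hence all linear, second-order and semidefinite constraints.

The first part gives a necessary condition at points of zero curvature. For a convex exponential polynomial of one variable on a compact interval, the condition is also sufficient. It shows that the expected shortage for a sum of two or more independent exponential demands has no conic formulation.

The second part treats an arbitrary distribution on $\mathbb R^d$ with finite mean. All programs whose right-hand side is an affine function of three independent copies have conic equivalents if and only if the distribution is a finite sum of polynomial densities on polytopes. Semialgebraic cones then suffice. Three cannot be replaced by two.

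## I. INTRODUCTION

We consider the problem

$$(1)\qquad \text{Minimize } cx+E\{\min qy\}\quad\text{subject to}\quad Ax=b,\quad Tx+My=\xi,\quad x\ge0,\ y\ge 0,$$

where $x\in\mathbb R^n$ is chosen before $\xi$ is observed and $y$ afterwards. Only $\xi$ is random. We assume that it has a finite mean and that $\pi M\le q$ has a solution. Put

$$Q(x)=E\min\{qy\mid My=\xi-Tx,\ y\ge0\},$$

and let $K_2$ be the set where $Q$ is finite. The equivalent convex program minimizes $cx+Q(x)$ under the first-stage constraints. We study $Q$ alone, and reuse the letters $A,b,c$.

Wets [18] ends his study of this program with a table for the *complete problem*, $M=(I,-I)$. A finite distribution gives a linear program and a uniform one gives a quadratic program. An exponential one gives a quadratic program only after approximation. Today the exponential entry can be made exact by means of the exponential cone. Together with second-order and power cones, that cone covers a very wide range of convex models [10]. Which distributions, then, have an exact entry in such a table when $M$ is arbitrary?

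(2) **Definition:** A cone is *admissible* if it is closed, convex and semialgebraic, or is one of

$$C_{\exp}=\operatorname{cl}\{(u,v,w)\mid v>0,\ w\ge ve^{u/v}\},\qquad C_\alpha=\{(u,v,w)\mid u,v\ge0,\ u^\alpha v^{1-\alpha}\ge|w|\},$$

with real $0<\alpha<1$. A function is *conic* if its epigraph is an affine image of $L\cap\mathcal C$, where $L$ is an affine subspace and $\mathcal C$ is a finite product of admissible cones.

(3) **Definition:** Let $F$ be a distribution on $\mathbb R^d$. Problem (1) is *driven by $k$ copies of $F$* if $\xi$ is an affine function of $k$ independent vectors with distribution $F$. We call $F$ *piecewise polynomial* if it is a finite sum of measures, each with a polynomial density on a convex polytope of some dimension from $0$ to $d$.

We know of no earlier answer to our question. The hardness results [2], [8] concern computing time and do not exclude a finite formulation. Exact finite equivalents exist when the costs are random and the constraint data take finitely many values [6]. The obstructions in [5], [13], [14] exclude particular families of cones for certain semialgebraic sets, all of which pass Definition (2). In the plane, every closed convex semialgebraic set is second-order cone representable [15]. Corollary (14) shows that the exponential analogue of that theorem fails. The algebraic side of our question is related to Newton's problem of integrable ovals [17] and to polynomially integrable bodies [9], where a body is cut by one hyperplane.

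Section II derives a test for conic functions and proves that it is exact for exponential polynomials on compact intervals, Proposition (8). Section III answers the question in Proposition (10).

Throughout, *definable* means definable with parameters in the real field with exponentiation. This structure is o-minimal [20]. We use the following consequences [3], [4].

- A definable family of nonempty sets has a definable selection.
- Finitely many definable functions are analytic on the cells of a finite decomposition into connected definable analytic manifolds.
- If $S$ is nonempty and definable, then $\operatorname{cl}S\setminus S$ has smaller dimension than $S$.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.

All tensor products are over $\mathbb Q$, and functions and real scalars multiply the first factor. Piecewise linear functions are continuous and have finitely many pieces.

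## II. A TEST FOR CONIC FUNCTIONS

### A. The Transcendental Part of a Function

Let $\mathcal A$ be the ring of real analytic functions on a connected open subset of $\mathbb R^r$. Let $\Omega$ be its module of Kähler differentials over $\mathbb R$. This is the $\mathcal A$-module generated by symbols $\delta f$, subject only to $\mathbb R$-linearity and the product rule. The chain rule holds in $\Omega$ for polynomials, but it fails for the exponential. Define

$$\theta(f)=\delta f-\sum_i(\partial_if)\,\delta x_i,\qquad \omega(l)=e^{-l}\delta(e^l)-\delta l .$$

The map $\omega$ is additive and vanishes on constants. Hence $c\otimes l\mapsto c\,\omega(l)$ is defined on $\mathcal A\otimes(\mathcal A/\mathbb R)$. It is injective by an argument of Ax, recalled in Appendix I. If $\theta(f)=\sum c_k\,\omega(l_k)$, we may therefore put

$$\Theta f=\sum c_k\otimes l_k,$$

and we say that $\Theta f$ *exists*.

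(4) **Proposition:**

(i) The functions for which $\Theta f$ exists form an $\mathbb R$-algebra, on which $\Theta$ is linear and obeys the product rule. It vanishes on polynomials, and $\Theta e^l=e^l\otimes l$ for linear $l$.

(ii) $\Theta$ commutes with restriction and with affine substitutions, including restriction to a line.

(iii) If $\Theta f$ exists and $D$ is a derivative in a constant direction, then $\Theta(Df)=(D\otimes1)\Theta f$.

(iv) If $r=1$ and $\Theta f=0$, then $f$ is algebraic.

Part (i) holds because $\theta$ is a derivation. An affine substitution is a ring homomorphism compatible with $\theta$ and $\omega$, which gives (ii). The Lie derivative $\mathcal L_D(f\,\delta g)=(Df)\delta g+f\,\delta(Dg)$ satisfies $\mathcal L_D\theta(f)=\theta(Df)$ and $\mathcal L_D\omega(l)=0$, which gives (iii). In (iv), $\delta f$ and $\delta x$ are linearly dependent over the fraction field. In characteristic zero this means that $f$ and $x$ are algebraically dependent. ∎

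For a conic function, $\Theta$ exists and is controlled by the curvature.

(5) **Proposition:** Let $f$ be conic and finite on an open box. There are finitely many connected open definable sets, with union dense in the box, on each of which $f$ is analytic and

$$\Theta f=\sum_j m_j\otimes l_j,\qquad |m_j|\,(\partial_1l_j)^2\le C\,\partial_1^2f .$$

Here $m_j,l_j$ are definable and $C$ is a constant.

Write the epigraph as $\{(X(z),Y(z))\mid z\in L\cap\mathcal C\}$. Replace $\mathcal C$ by its smallest face containing $L\cap\mathcal C$. This face is again a product of admissible cones, because faces of semialgebraic cones are semialgebraic and proper faces of three-dimensional cones are polyhedral. Now $L$ meets the relative interior of $\mathcal C$.

Where $f$ is differentiable, choose $z(x)\in L\cap\mathcal C$ over $(x,f(x))$. It minimizes $Y-\nabla f(x)X$ on $L\cap\mathcal C$. By the sum rule for normal cones [11, Theorem 23.8], there is $z^*(x)$ in the dual cone with

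$$(6)\qquad Y(z)-f(x)-\nabla f(x)\,(X(z)-x)=z^*(x)\,z\qquad\text{for all }z\in L .$$

This is the slack factorization of [7]. Choose $z(x)$ and $z^*(x)$ definably, and work on an open cell where they and $f$ are analytic. Whenever a definable analytic function is not identically zero, we may discard its zeros and decompose again.

Expand $z(x)$ in a fixed affine frame of $L$. The linear part of (6) then gives $\theta(f)=z^*\delta z$. Next put $z=z(x')$ in (6) and differentiate twice at $x'=x$, obtaining $\partial_1^2f=z^*\partial_1^2z$.

Both expressions are sums over the factors of $\mathcal C$. Each factor contributes a nonnegative amount to the second, since its share of $z^*(x)z(x')$ is nonnegative and vanishes at $x'=x$. It therefore suffices to examine one factor. Let $z,z^*$ now denote its components, with $z^*\not\equiv0$.

*Case 1: $z$ stays in a semialgebraic subset $S$ of the factor.* This covers semialgebraic factors, $C_{\exp}$ with $v\equiv0$, and $C_\alpha$ with $uvw\equiv0$.

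The polynomials vanishing on the image of $z$ form a prime ideal $\mathfrak p$, with real zero set $Z$. Outside a nowhere dense definable set, $z(x)$ is a nonsingular point of $Z$, and each polynomial describing $S$ either lies in $\mathfrak p$ or is nonzero at $z(x)$. So $S$ contains a neighborhood of $z(x)$ in $Z$. As $z^*(x)$ attains its minimum over $S$ at $z(x)$, it is normal to $Z$ there. Thus $z^*=\sum\mu_k\nabla P_k(z)$ with $P_k\in\mathfrak p$, and the $\mu_k$ may be taken analytic by Cramer's rule. Hence

$$z^*\delta z=\sum\mu_k\,\delta(P_k(z))=0.$$

*Case 2: the curved boundary of $C_{\exp}$.* Here $z=v(l,1,e^l)$ and $z^*=(m/v)(-1,\,l-1,\,e^{-l})$ with $m\ge0$. Hence

$$z^*\delta z=m\,\omega(l),\qquad z^*\partial_1^2z=m(\partial_1l)^2 .$$

*Case 3: the curved boundary of $C_\alpha$.* Here $z=v(e^l,1,\pm e^{\alpha l})$ and $z^*=(m/v)(\alpha e^{-l},\,1-\alpha,\,\mp e^{-\alpha l})$ with $m\ge0$. Hence

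$$z^*\delta z=\alpha m\,\omega(l)-m\,\omega(\alpha l),\qquad z^*\partial_1^2z=\alpha(1-\alpha)m(\partial_1l)^2 .$$

Every term has the required bound. ∎

### B. Points of Zero Curvature

(7) **Proposition:** Let $g$ be analytic near $a\in\mathbb R$, with $\Theta g=\sum c_k\otimes h_k$ there. Suppose that $g$ agrees with a conic function on some $[a,a+\varepsilon]$. Then, for every $\mathbb Q$-linear $\lambda:\mathbb R\to\mathbb R$,

$$\sum_k\lambda(h_k'(a))\,c_k(x)=O(g''(x))\qquad(x\downarrow a).$$

In particular, if $g''(a)=0$, then $\sum c_k(a)\otimes h_k'(a)=0$ in $\mathbb R\otimes\mathbb R$.

On a short interval $(a,a+\varepsilon')$, Proposition (5) gives $\sum c_k\otimes h_k=\sum m_j\otimes l_j$. Put $\tilde\lambda(l)=\lambda(l'(a+))$ whenever this limit exists and is finite, and extend $\tilde\lambda$ to a $\mathbb Q$-linear map $\mathcal A/\mathbb R\to\mathbb R$. Then

$$\sum_k\lambda(h_k'(a))\,c_k=\sum_j\tilde\lambda(l_j)\,m_j .$$

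If $\tilde\lambda(l_j)\ne0$, then $l_j'$ does not tend to zero. Being definable, it is bounded away from zero near $a$. So $m_j=O(g'')$. ∎

### C. Exponential Polynomials

An *exponential polynomial* is a finite sum $f=\sum p_k(x)e^{\gamma_kx}$, with real polynomials $p_k$ and distinct real $\gamma_k$. For $\mathbb Q$-linear $\lambda:\mathbb R\to\mathbb R$, put

$$f_\lambda=\sum\lambda(\gamma_k)\,p_k(x)e^{\gamma_kx}.$$

Let $\beta_1,\dots,\beta_r$ be a basis of the additive group generated by the $\gamma_k$. Let $f_i=f_{\lambda_i}$, where $\lambda_i$ is the coordinate along $\beta_i$. Every $f_\lambda$ is a linear combination of $f_1,\dots,f_r$.

(8) **Proposition:** Let the exponential polynomial $f$ be convex on a nondegenerate compact interval $I$. Its restriction to $I$ is conic if and only if, at each zero of $f''$ in $I$, all the $f_i$ vanish at least to the same order as $f''$. In that case second-order and exponential cones suffice. A continuous convex function on $I$ with finitely many such pieces is conic if and only if each piece is.

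Since $\Theta f=\sum p_ke^{\gamma_kx}\otimes\gamma_kx$, necessity follows from (7), applied on either side.

For a continuous convex $f$ and a subdivision $a_0<\dots<a_k$ of $I$, we have

$$f(x)+\sum_{i=1}^{k-1}f(a_i)=\min\Big\{\sum_{i=1}^kf(x_i)\ \Big|\ x_i\in[a_{i-1},a_i],\ \sum_{i=1}^k x_i=x+\sum_{i=1}^{k-1}a_i\Big\}.$$

This proves the last assertion. By compactness, it also reduces sufficiency to one-sided neighborhoods of single points. We may thus work on $[0,\varepsilon]$ and assume that $f$ is not affine. Then

$$f''=\kappa x^m+\cdots,\qquad f_i=\kappa_ix^m+\cdots,\qquad\kappa>0,\quad m\ge0,$$

where the $\kappa_i$ may be zero.

*Step 1: decomposing the gap above a tangent.* We compute in the ring of exponential polynomials in $(x,y)$. For a positive integer $N$, put

$$h=x-y,\qquad S=f(x)-f(y)-f'(y)h,\qquad\varphi_b=e^{bh}-1-bh,\qquad b_i=\beta_i/N .$$

Let $\equiv$ denote congruence modulo $h^2$ and all products $\varphi_{b_i}\varphi_{b_j}$. We have $1+b_ih=e^{b_ih}(1-e^{-b_ih}\varphi_{b_i})$, and both sides are units in the quotient ring. For $\gamma=\sum n_ib_i$ with integers $n_i$, it follows that

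$$1+\gamma h\equiv e^{\gamma h}\Big(1-\sum n_ie^{-b_ih}\varphi_{b_i}\Big).$$

Take $\gamma=\gamma_k$, multiply by $p_k(x)e^{\gamma_ky}$, and sum over $k$. The result is

$$S\equiv N\sum_i f_i(x)e^{-b_ih}\varphi_{b_i}.$$

By Taylor's formula, $\varphi_{b_j}$ is a polynomial multiple of $h^2$ plus an element vanishing to order greater than $m$. Therefore $S=Ah^2+\sum B_i\varphi_{b_i}$, where $B_i=N\kappa_ix^m$ up to terms of degree greater than $m$.

Fix $K>\max|\kappa_i|$. For each $b=b_i$, add $NK(x+y)^m$ times the identity

$$0=\varphi_{-b}+\big(1-e^{-bh}(2bh+\varphi_b)\big)\varphi_b-b^2e^{-bh}h^2 .$$

With a new $A$, we obtain

$$(9)\qquad S=Ah^2+\sum_i\big(B_i^+\varphi_{b_i}+B_i^-\varphi_{-b_i}\big).$$

The Taylor series of $B_i^+$ and $B_i^-$ begin with $N(\kappa_ix^m+K(x+y)^m)$ and $NK(x+y)^m$. That of $S/h^2$ begins with

$$\kappa\int_0^1(1-t)\big(tx+(1-t)y\big)^m\,dt .$$

In each of these forms all $m+1$ coefficients are positive. Divide (9) by $h^2$ and use $\varphi_{\pm b_i}/h^2=\beta_i^2/(2N^2)+\cdots$. This shows that $A$ has no terms of degree below $m$, and that its form of degree $m$ differs from that of $S/h^2$ by $O(1/N)$. Fix $N$ so large that this form also has positive coefficients.

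*Step 2: separating the variables.* We claim that, for small $\varepsilon$, each of $A,B_i^\pm$ is a finite sum of products $r(x)s(y)$ with $r,s\ge0$ on $[0,\varepsilon]$. The device comes from Scheiderer [15], [16].

Each of these functions is a finite sum of products of analytic functions of one variable. Taylor expansion of the factors puts it in the form $\sum_jx^jy^{m-j}G_j$, where $G_j$ is again such a sum and $G_j(0,0)>0$. Write $G_j-G_j(0,0)$ as a sum of products $r(x)s(y)$ that each vanish at the origin. Let $\bar r,\bar s$ be the suprema of $|r|,|s|$ on $[0,\varepsilon]$. For small $\varepsilon$, the numbers $\bar r\bar s$ add up to less than $G_j(0,0)$. The claim now follows from

$$\bar r\bar s+rs=\tfrac12(\bar r+r)(\bar s+s)+\tfrac12(\bar r-r)(\bar s-s).$$

*Step 3: the conic program.* Let $r$ run over the nonnegative factors in $x$ just obtained, and $b$ over the $\pm b_i$. The variable of the program is a linear functional $\Lambda$ on the finite-dimensional span of $1,x,f,r,rx,rx^2,re^{bx}$. Impose

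$$\Lambda(1)=1,\quad 0\le\Lambda(x)\le\varepsilon,\quad\begin{pmatrix}\Lambda(r)&\Lambda(rx)\\ \Lambda(rx)&\Lambda(rx^2)\end{pmatrix}\succeq0,\quad\big(b\Lambda(rx),\Lambda(r),\Lambda(re^{bx})\big)\in C_{\exp}.$$

The matrix conditions are second-order cone constraints. Evaluation at any point of $[0,\varepsilon]$ is feasible.

Conversely, a feasible $\Lambda$ satisfies $\Lambda(rh^2)\ge0$ and $\Lambda(r\varphi_b)\ge0$ for every fixed $y$. Apply it to (9) with $y=\Lambda(x)$ to get $\Lambda(f)\ge f(\Lambda(x))$. The epigraph is therefore the set of pairs $(\Lambda(x),t)$ with $\Lambda$ feasible and $t\ge\Lambda(f)$. ∎

## III. THE DISTRIBUTIONS WITH CONIC EQUIVALENTS

### A. The Characterization

(10) **Proposition:** For a distribution $F$ on $\mathbb R^d$ with finite mean, the following are equivalent.

(a) $F$ is piecewise polynomial.

(b) In every problem driven by finitely many copies of $F$, the set $K_2$ is a finite union of polyhedra on each of which $Q$ is a polynomial.

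(c) In every problem driven by three copies of $F$, the function $Q$ is conic.

Write $\{My\mid y\ge0\}=\{t\mid u_kt\ge0\text{ for all }k\}$ with finitely many $u_k$. Then $K_2$ is the polyhedron given by $u_kTx\le\operatorname{ess\,inf}u_k\xi$; compare [19]. On it, duality gives $Q(x)=E\max_j\pi_j(\xi-Tx)$ for finitely many $\pi_j$.

Under (a), the joint distribution of the copies is piecewise polynomial. After parametrizing its polytopes, we must integrate functions that are polynomial on each face of a hyperplane arrangement. Integration in one variable preserves this property, because the limits are affine on the faces of a suitable arrangement in the other variables. So (a) implies (b).

Under (b), the epigraph of $Q$ is closed, convex and semialgebraic. It is thus a slice of an admissible cone, and (c) follows.

For the rest of this subsection we assume (c). Let $\zeta=(\zeta^1,\zeta^2,\zeta^3)$ be the three copies.

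(11) **Lemma:** If $\psi$ is a maximum of finitely many affine functions and $\eta$ is a piecewise linear vector function of $\zeta$, then $x\mapsto E\psi(x,\eta)$ is conic.

Choose distinct hyperplanes $\ell_i(\zeta)=0$ such that $\eta$ is affine on each cell of their arrangement. Over each cell, $\psi(x,\eta(\zeta))$ is convex in $(x,\zeta)$. By continuity, its gradient jumps across $\ell_i=0$ by multiples of $\nabla\ell_i$, and only finitely many multiples occur. Hence

$$\psi(x,\eta(\zeta))+K\sum|\ell_i(\zeta)|$$

is convex for large $K$. Write it as $\max_jL_j(x,\zeta)$ with $L_j$ affine. It is then the minimum of $y^+-y^-$ subject to $y^+-y^--y_j=L_j(x,\zeta)$ and $y\ge0$. Its expectation is conic by (c), and the added term contributes only a constant. ∎

The function $Q$ of a given problem need not have points of zero curvature. We create them by a choice of recourse.

(12) **Lemma:** Let $\eta_1,\eta_2$ be independent real piecewise linear functions of $\zeta$. Let their distribution functions $U(u),V(v)$ be analytic on open intervals $I_1,I_2$, and put $D_\pm=\partial_u\pm\partial_v$. On each component of some dense open subset of $I_1\times I_2$, there is an analytic $J$ such that $\Theta J$ exists, $D_+J=UV$, and

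$$(1\otimes D_+)\,\Theta(D_-J)=(1\otimes D_-)\,\Theta(UV).$$

Put

$$J_+=u+E\max(0,\eta_1-u,\eta_2-v),$$
$$J_-=E\max(0,\eta_1-u)-E\max(0,\eta_1-u,v-\eta_2).$$

Then $D_+J_+=D_-J_-=UV$. By (11) and (5), $\Theta J_\pm$ exist on each component $O$ of a dense open set. Fix $(u,v)\in O$. The function

$$g(s)=E\max(s,|\eta_1-u|,|\eta_2-v|)$$

is conic. For small $s\ge0$,

$$g'(s)=\big(U(u+s)-U(u-s)\big)\big(V(v+s)-V(v-s)\big),$$

so $g''(0+)=0$. For such $s$, the function $g$ differs by a constant from

$$J_+(u+s,v+s)-J_+(u-s,v-s)-J_-(u+s,v-s)+J_-(u-s,v+s).$$

By (4)(ii), Proposition (7) applies to this analytic function at $s=0$. It says that twice the tensor

$$W=(1\otimes D_+)\Theta J_+-(1\otimes D_-)\Theta J_-\ \in\ \mathcal A\otimes\mathcal A$$

becomes zero in $\mathbb R\otimes\mathbb R$ when both factors are evaluated at $(u,v)$.

Write $W=\sum c_k\otimes e_k$ with the $e_k$ linearly independent over $\mathbb Q$. Outside countably many null sets, their values are independent as well. So the $c_k$ vanish almost everywhere, and $W=0$. Apply $D_-\otimes1$, use (4)(iii), and take $J=J_+$. ∎

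(13) **Lemma:** If $\eta$ is a real piecewise linear function of one copy, its distribution function $\Phi$ is a polynomial on each of finitely many open intervals that cover $\mathbb R$ up to a finite set.

The function $\Phi$ is the right derivative of the conic function $E\max(0,x-\eta)$. Apart from finitely many points, $\mathbb R$ therefore splits into finitely many intervals on which $\Phi$ is analytic and $\Theta\Phi$ exists. Suppose that $\Phi$ is not a polynomial on one of them, $I$. Let $\eta^1,\eta^2,\eta^3$ be the three copies of $\eta$.

*Step 1: $\Phi$ is algebraic on $I$.* Write $\Theta\Phi=\sum c_k\otimes h_k$ with the $h_k'$ independent over $\mathbb Q$. Their rational span contains only countably many constants. Choose $\kappa>0$ that is not a ratio of two nonzero ones. Then the functions $h_k'(u)$ and $\kappa h_k'(\kappa v)$, taken together, are independent over $\mathbb Q$.

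Use (12) with $\eta_1=\eta^1$ and $\eta_2=\eta^2/\kappa$, and apply $D_+\otimes1$ to its identity. This gives

$$0=(D_-\otimes D_+-D_+\otimes D_-)\,\Theta(UV)=2(\partial_u\otimes\partial_v-\partial_v\otimes\partial_u)\,\Theta(UV).$$

Since $U(u)=\Phi(u)$ and $V(v)=\Phi(\kappa v)$, it reads

$$\sum_k\Phi'(u)c_k(\kappa v)\otimes\kappa h_k'(\kappa v)=\sum_k\kappa\Phi'(\kappa v)c_k(u)\otimes h_k'(u).$$

By independence, and because $\Phi'\not\equiv0$, every $c_k$ vanishes. Thus $\Theta\Phi=0$, and $\Phi$ is algebraic.

*Step 2: certain triple products have algebraic primitives.* Translate $\eta$ so that $0\in I$ and $\Phi^{(k)}(0)\ne0$ for all $k\ge0$. This is possible because each derivative has only countably many zeros.

For $0<c<1$, use (12) with $\eta_1=\max(\eta^1,\eta^2/c)$ and $\eta_2=\eta^3$. Now $U(u)=\Phi(u)\Phi(cu)$ and $V=\Phi$, so $\Theta(UV)=0$. For a dense set of small $b$, the line $(t,t+b)$ meets the open set of (12). On a segment of this line, $R(t)=(D_-J)(t,t+b)$ satisfies $(1\otimes d/dt)\Theta R=0$. Differentiation is injective on $\mathcal A/\mathbb R$, so $\Theta R=0$ and $R$ is algebraic.

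Along the line, $R'=U'V-UV'$. Consequently $(UV-R)/2$ is an algebraic primitive of

$$\Phi(ct)\,\Phi(t)\,\Phi'(t+b).$$

By analyticity, the primitive near $t=0$ is algebraic too.

*Step 3: the contradiction.* Appendix II provides a small $b>0$, a polynomial $P$, and a closed complex path $\Gamma$ from $0$ along which $\Phi(t)$ and $\Phi'(t+b)$ return to their initial germs, such that

$$\oint_\Gamma P(t)\Phi(t)\Phi'(t+b)\,dt\ne0 .$$

For small $c$, the function $\Phi(ct)$ is holomorphic on a disc containing $\Gamma$. A nonzero integral of the triple product around $\Gamma$ would give its primitive infinitely many branches. By Step 2, that integral vanishes for a dense set of shifts near $b$, and by continuity it vanishes at $b$. Expanding in $c$ gives

$$\sum_{k\ge0}\frac{\Phi^{(k)}(0)}{k!}\,c^k\oint_\Gamma t^k\,\Phi(t)\Phi'(t+b)\,dt=0$$

for all small $c>0$. Every integral in this series is then zero, which contradicts the choice of $P$. ∎

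We now complete the proof of (10) by passing to the joint distribution. From here on $\zeta$ denotes a single copy.

*Expectations are polynomial on definable cells.* Let $f(x)=E\psi(x,\zeta)$ with $\psi$ as in (11). On a line in $x$-space with parameter $s$, write $\psi=\max_j(\beta_js+h_j(\zeta))$, where $\beta_1<\dots<\beta_r$ and the $h_j$ are piecewise linear. The right derivative of $f$ along the line is

$$\beta_1+\sum_{j<r}(\beta_{j+1}-\beta_j)\Pr\{\eta_j\le s\},\qquad\eta_j=\max_{i\le j}\min_{k>j}\frac{h_i-h_k}{\beta_k-\beta_i}.$$

By (13), $f$ is piecewise polynomial on every line.

On an open cell where $f$ is analytic, every pair $(x,v)$ therefore satisfies $\partial_v^kf(x)=0$ for some $k$. By Baire's theorem, one $k$ serves on an open set of pairs, and hence for all pairs. So $f$ is a polynomial on the cell.

For $v\in(0,\infty)^d$, put

$$G_v(t)=E\max\Big(0,\ \min_i\frac{t_i-\zeta_i}{v_i}\Big).$$

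Since $\max(0,-Y)=\max(0,Y)-Y$, this is a difference of two functions of the kind just treated. It is continuous, and its right derivative in the direction $v$ is the distribution function $F(t)$. Hence $F$, and each $G_v$, is polynomial on the open cells of some definable decomposition.

*The boundaries between different polynomials are flat.* Let $\Sigma$ be a cell of dimension $d-1$ for $F$. Near all its points, except for a set of smaller dimension, $F$ is given by one polynomial on each side. Suppose that somewhere their difference $\rho$ is nonzero.

For each $v$, at a generic point of that part of $\Sigma$, the function $G_v$ is also given by two polynomials. Their difference $R_v$ vanishes on $\Sigma$, by continuity and analyticity, and satisfies $\partial_vR_v=\rho$. The ideal of $\Sigma$ is thus nonzero and is generated by an irreducible polynomial $p$. Since $p$ has real zeros of dimension $d-1$, it is also irreducible over $\mathbb C$.

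Write $\rho=p^k\rho_0$ and $R_v=p^jS$, where $j\ge1$ and $p$ divides neither $\rho_0$ nor $S$. If $\partial_vp\ne0$, differentiation gives $j=k+1$ and

$$\rho_0=jS\,\partial_vp+p\,\partial_vS .$$

So $\rho_0$ vanishes at every complex point where $p=\partial_vp=0$.

Suppose that $\deg p>1$. The projective direction of $\nabla p$ is then nonconstant on the complex set $\{p=0,\ \nabla p\ne0,\ \rho_0\ne0\}$. Its image contains a projective curve minus finitely many points. Choose $v\in(0,\infty)^d$ with $\partial_vp\ne0$ such that the hyperplane $v^\perp$ avoids those points. The hyperplane still meets the curve. This produces a point with $p=\partial_vp=0$ and $\rho_0\ne0$, a contradiction. Hence $\Sigma$ lies in a hyperplane.

A closed definable set of codimension at least two does not disconnect an open convex set. It follows that $F$ agrees almost everywhere with one polynomial on each open cell of a finite hyperplane arrangement.

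*Recovering the measure.* The measure of $F$ is the distributional derivative $\partial_1\cdots\partial_dF$. Let $\sigma_H$ be Lebesgue measure on a face $H$ of the arrangement. By Stokes' formula, a derivative of $p\,\sigma_H$ tangent to $H$ is a sum of polynomial densities on $H$ and its facets. Thus our measure equals $\sum p_H\sigma_H$ plus a sum of normal derivatives, of positive order, of polynomial densities on faces.

This second sum is locally a signed measure. Take a face of largest dimension that occurs in it. Near a relative interior point, only the terms of that face are present, and normal derivatives of positive order can form a measure only if they vanish. So the second sum is zero.

The measures $\sigma_H$ are mutually singular, so each $p_H$ is nonnegative and integrable on $H$. A nonzero polynomial is not integrable on an unbounded polyhedron. Only polytopes remain, which proves (a). ∎

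### B. Special Cases

**1. Two copies**

The number three in (10) is best possible. Let $F$ have density $\frac32t^{-5/2}$ on $[1,\infty)$. It has finite mean and is not piecewise polynomial. We show that every problem driven by two copies has a semialgebraic, hence conic, function $Q$.

On $K_2$, the function $Q$ is a sum of integrals of affine functions of $(x,t,t')$ against $(tt')^{-5/2}$. The domains are possibly unbounded polygons whose sides move parallel to themselves with $x$. Integration in $t'$ leaves terms $t^\alpha(ct+b)^\beta$. Here $c$ is constant, $b$ is affine in $x$, and $\alpha,\beta\in\frac12+\mathbb Z$ satisfy $\alpha+\beta\le-3$.

The substitution $w=1/t$ turns each integrand into a polynomial in $w$ times $(c+bw)^\beta$. Its primitive is algebraic in $(w,b)$ for $b\ne0$, and polynomial for $b=0$. The limits of integration are semialgebraic in $x$, and so is $Q$.

**2. Exponential demands**

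For a single standard exponential demand $\eta$,

$$E\max(0,\eta-x)=\min\{e^{-u}+u-x\mid u\ge0,\ u\ge x\},$$

which is conic. For the sum of two independent ones, the expected shortage is $(x+2)e^{-x}$ on $x\ge0$. Its second derivative $xe^{-x}$ vanishes at zero while the function does not, so it fails (8). The same failure occurs for all rates.

(14) **Corollary:** If $\eta$ is a sum of $k\ge2$ independent exponential variables, then $g(x)=E\max(0,\eta-x)$ is not conic on any interval $[0,\varepsilon]$ with $\varepsilon>0$.

Let the distinct rates be $\mu_j$, with multiplicities $k_j$. On $x\ge0$ we have $g=\sum p_je^{-\mu_jx}$ with $\deg p_j=k_j-1$. The density $g''$ vanishes at zero to order $k-1$.

Take $\lambda(\gamma)=-\gamma$. If $g$ were conic, $g_\lambda$ would vanish to at least that order. Both $g_\lambda$ and $g''$ solve the equation $\prod(d/dx+\mu_j)^{k_j}y=0$, which has order $k$. Hence $g_\lambda=Cg''$, that is,

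$$\mu_jp_j=C(\mu_j^2p_j-2\mu_jp_j'+p_j'').$$

The leading coefficients give $C\mu_j=1$ for all $j$, so there is only one rate $\mu$. Then $p''=2\mu p'$, so $p$ is constant and $k=1$. ∎

For any $M$ and $n=1$, with $\xi$ affine in independent exponential variables, the iterated integration used in (10) shows that $Q$ has finitely many exponential polynomial pieces. Proposition (8) therefore settles every such problem on compact subintervals of $K_2$.

**3. The complete problem**

Here $Q(x)=\sum Q_i(T_ix)$, and $Q_i''$ is $q_i^++q_i^-$ times the density of $\xi_i$. Suppose that each density has finitely many exponential polynomial pieces, each either identically zero or free of zeros on the closure of its interval. By (8), the restriction of $Q$ to any polytope can be written with second-order and exponential cones.

For example, a demand $\eta^1+\eta^2-\eta^3$ with independent exponential terms qualifies, although $\eta^1+\eta^2$ does not. Nor does a zero of the density always prevent a formulation. A density proportional to $x(x+3)e^x$ on $[0,1]$ passes (8), because its second primitive $x(x-1)e^x$ vanishes at zero.

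We collect the conclusions.

| Assumptions | The function $Q$ |
|---|---|
| Copies of a piecewise polynomial $F$, any $M$ | Piecewise polynomial; second-order cone representable if $n=1$, by [15] |
| Three copies of any other $F$ with finite mean | Not conic for some problem |
| Independent exponentials, any $M$, $n=1$, on a compact interval in $K_2$ | Conic exactly when each piece passes (8) |
| Complete problem, densities as in case 3, on a polytope | Representable by second-order and exponential cones |
| Shortage for a sum of two or more independent exponentials | Not conic |

## Appendix I

We recall the step in Ax's work [1] that makes $\Theta$ well defined. It uses the following result [12, Proposition 4]. Let $k\subset K$ be fields of characteristic zero, and let $b_1,\dots,b_s\in k$ be linearly independent over $\mathbb Q$. If nonzero $u_i\in K$ and $v\in K$ satisfy $\sum b_i\,\delta u_i/u_i=\delta v$ in $\Omega_{K/k}$, then every $u_i$ is algebraic over $k$.

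(1) **Lemma:** If $l_1,\dots,l_p\in\mathcal A$ are linearly independent over $\mathbb Q$ modulo constants, then $\omega(l_1),\dots,\omega(l_p)$ are linearly independent over the fraction field of $\mathcal A$.

Take a shortest nontrivial relation $\sum c_j\omega(l_j)=0$, with one coefficient equal to $1$. Its Lie derivative in any coordinate direction is a shorter relation. Hence all the $c_j$ are real constants.

Write $c_j=\sum_in_{ij}b_i$, with integers $n_{ij}$ and rationally independent reals $b_i$, and put $L_i=\sum_jn_{ij}l_j$. The relation becomes

$$\sum b_i\,\delta(e^{L_i})/e^{L_i}=\delta\Big(\sum b_iL_i\Big).$$

Each $e^{L_i}$ is then algebraic over $\mathbb R$, and so is constant. Thus all $n_{ij}$ vanish, a contradiction. ∎

## Appendix II

We construct the path used in Lemma (13). In the branched case it is Pochhammer's double loop.

(1) **Lemma:** Let $\Phi$ be an algebraic germ, holomorphic at $0$, that is not a polynomial. For every sufficiently small $b>0$ there are a polynomial $P$ and a closed path $\Gamma$ from $0$, along which $\Phi(t)$ and $\Phi'(t+b)$ continue holomorphically and return to their initial germs, such that

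$$\oint_\Gamma P(t)\Phi(t)\Phi'(t+b)\,dt\ne0 .$$

If no branch of $\Phi$ is ramified at a finite point, then $\Phi$ is rational and has a pole $\sigma$. For small $b$, the number $\Phi'(\sigma+b)$ is finite and nonzero. Let $P$ be the power of $t-\sigma$ that leaves a simple pole, and let $\Gamma$ circle that pole alone.

Otherwise, some branch has a Puiseux series at a finite point $\sigma$ with a nonintegral exponent, and so does its derivative. Fix a path from $0$ into a small punctured disc about $\sigma$ that leads to this branch. For small $b$, the germ $\Phi'(t+b)$ also continues along that path, and its only singular point in a slightly smaller disc is $\sigma-b$.

Choose an integer $k\ge0$ so that

$$f_1(t)=(t-\sigma)^k\Phi(t),\qquad f_2(t)=(t+b-\sigma)^k\Phi'(t+b)$$

tend to zero at $\sigma$ and $\sigma-b$ respectively. Let $P=(t-\sigma)^k(t+b-\sigma)^k$.

Extend the path to the midpoint of $[\sigma-b,\sigma]$. From there, circle $\sigma$ and then $\sigma-b$. Circle them again in the same order but in the opposite sense, and go back to $0$. Both factors return to their initial germs.

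Let $\tilde f_i$ be the branch obtained from $f_i$ by one turn about its singular point. Shrinking the four loops onto the segment gives

$$\oint_\Gamma f_1f_2\,dt=\pm\int_{\sigma-b}^{\sigma}(\tilde f_1-f_1)(\tilde f_2-f_2)\,dt .$$

The two differences are nonzero Puiseux series in $t-\sigma$ and $t+b-\sigma$, with leading exponents $\rho_1,\rho_2>0$. Each of these variables has constant argument on the segment. As $b\downarrow0$, the modulus of the integral is therefore asymptotic to a positive constant times

$$b^{\rho_1+\rho_2+1}\int_0^1s^{\rho_1}(1-s)^{\rho_2}\,ds,$$

which is nonzero. ∎
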